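\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf How Many Patients Reveal the Value of Treatment Recommendation with Feature Scores?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Genomic trials often measure far more genes than they enroll patients. If the response depends on dense combinations of the genes, such a trial cannot produce a good individualized treatment rule. We ask whether it can still tell how good the best rule is. We work in the Feature Score model of Chen, Wang, Song and Xie, where each treatment has its own low-dimensional projection and unknown link, under the usual conditions of Sliced Inverse Regression. Apart from its mean and covariance, the distribution of the $p$ covariates is unknown. We determine the minimax error for the optimal Value, up to constant factors, for every tail behavior of the Feature Scores. With no tail assumption, order $p/(\epsilon^2\log p)$ patients are necessary and sufficient for accuracy $\epsilon$, whereas learning the rule takes order $p/\epsilon^2$. A power of $p$ can be saved at every accuracy if and only if the moment bounds on the Feature Scores satisfy Carleman's condition. With $p^{1-\delta}$ patients, the error has the order of the reciprocal of the Carleman series stopped at $1/\delta$ terms. If the moment bounds hold in every direction, the same rates hold for an unknown, well-conditioned covariance, except possibly when the sample size is within a polylogarithmic factor of $p$.
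\end{abstract}

\section{Introduction}

Gene expression profiles may help to decide which treatment a cancer patient should receive. Turning them into a treatment rule takes a large trial, so investigators would first like to know what such a rule could achieve. The data available for that decision usually come from a small trial. In this paper, we determine how small it can be.

Our starting point is the method of Chen, Wang, Song and Xie \cite{Chen21}. It is designed for the case where no single gene has a strong effect, but the response to each treatment depends on a few unknown linear combinations of the genes, called Feature Scores. They estimate the scores by Sliced Inverse Regression (SIR, \cite{Li91}), smooth the response against them, and recommend the treatment with the largest fitted response. Their procedure opens with a global test, which decides whether the genomic data are worth using. In their study of 477 multiple myeloma patients and 168 genes, that test is highly significant. Association with the response, however, does not measure the benefit of individualized treatment. The genes may predict the response well and never change the best choice.

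Formally, let $X\in\R^p$ be the covariates, $A$ the treatment and $Y$ the response. The Value $V(d)$ of a rule $d$ is the mean response when $d$ assigns the treatments \cite{Qian11}. Let $d_0$ be an optimal rule. The benefit of individualized treatment is $V(d_0)-\max_aE(Y|A=a)$. The second term is easy to estimate, so the problem is to estimate $V(d_0)$ from $n$ patients.

There are two types of approaches. The first learns a rule and then evaluates it \cite{Luedtke16,Shi16}. Without sparsity, this needs $n$ to be much larger than $p$. The guarantees in \cite{Chen21} require $p/n\to0$, and SIR is inconsistent otherwise \cite{Lin18}. Minimax theory for learning rules with treatment-specific indices is developed in \cite{Ma26}.

The second type estimates the Value without learning a rule. It grew out of work on explained variance \cite{Dicker14,Verzelen18,Kong18}. For linear responses and Gaussian covariates, Kong, Valiant and Brunskill \cite{Kong20} showed that order $\sqrt p/\epsilon^2$ patients give accuracy $\epsilon$ if the covariance is known, and about $p^{1-c/\log(1/\epsilon)}$ patients suffice if it is unknown and well conditioned. Lee et al.\ \cite{Lee23} extended the $\sqrt p$ dependence to linear responses and non-Gaussian covariates whose higher moments are known. For an unknown monotone link, Sawaya, Uematsu and Imaizumi \cite{Sawaya24} estimated the link at a logarithmic rate, with Gaussian covariates and $n$ proportional to $p$. These results do not cover the setting for which SIR was designed, where both the links and the covariate distribution are unknown.

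We solve the problem in that setting. Suppose that the $q$th absolute moments of the Feature Scores are bounded by $r_1r_2\cdots r_q$, where $r_q$ is nondecreasing and may be infinite. We prove that the minimax error for $V(d_0)$ has order $1/T$, where
\begin{equation}\label{eq:T}
T=\min_{J\in\{1,2,\dots\}}\left\{1+\sum_{q=1}^J\frac1{r_q}+\sqrt{\frac{Jn}{p}}\;n^{1/J}\right\}.
\end{equation}
The sum in \eqref{eq:T} is a partial sum of Carleman's series from the classical moment problem \cite{Carleman26}.

In summary, the contributions are 1) matching upper and lower bounds for every sequence $(r_q)$; 2) an explicit estimator that needs only order $p/\log p$ patients with no tail assumption, and a proof that this order is necessary; 3) a necessary and sufficient condition for saving a power of $p$; and 4) an extension to unknown covariance. The gain of one logarithm resembles the one known for entropy estimation \cite{Valiant11,Wu16}.

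The rest of the article is arranged as follows. Section 2 introduces the model and the estimator. Section 3 gives the convergence rate and its optimality. Section 4 translates the rate into numbers of patients. Section 5 discusses limitations. All remaining proofs are in the Supplementary Materials, Section 6.

\section{Value estimation through Feature Scores}

We observe $n$ independent copies of $(X,A,Y)$ from a randomized trial. The treatment $A$ is uniform on $\{1,\dots,M\}$, $M\ge2$, and independent of $X$. Throughout, $EX=0$ and $\Sigma=\Cov(X)$ is invertible. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\ii$ for the imaginary unit.

\subsection{Value function and optimal recommendation}

Let $Q_0(x,a)=E(Y|X=x,A=a)$. Then $V(d)=EQ_0(X,d(X))$ and
\[
V(d_0)=E\max_aQ_0(X,a).
\]
We scale the response so that $E(Y^2|X,A)\le1$, and assume this throughout. The weighted response $W_a=MY\one\{A=a\}$ then satisfies
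\begin{equation}\label{eq:W}
E(W_a|X)=Q_0(X,a)\in[-1,1],\qquad E(W_a^2|X)\le M.
\end{equation}

\subsection{The Feature Score model}

Fix a partition of $\R$ into slices $I_1,\dots,I_H$. We make the standard SIR assumptions in each treatment group.

\begin{enumerate}
\item[(A.1)] For each $a$ there is a matrix $B_a\in\R^{k_a\times p}$ such that $Z_a=B_aX$ has identity covariance, $E(X|Z_a)$ is linear in $Z_a$, and $Y$ is independent of $X$ given $Z_a$ and $A=a$. Moreover, $Q_0(X,a)=\eta_a(Z_a)$ for a $\rho$-Lipschitz function $\eta_a$.
\item[(A.2)] The $k_a\times H$ matrix $\zeta_a$ with columns $E(Z_a\one\{Y\in I_h\}|A=a)$ satisfies $\zeta_a\zeta_a^\top\succeq\lambda^2I$.
\end{enumerate}

These are the model, linearity and coverage conditions of \cite{Chen21}, with the model in the conditional independence form of \cite{Li91} and with coverage made quantitative. The $B_a$, $k_a$ and $\eta_a$ are unknown, and no sparsity is assumed.

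Let $D=MH$, and let $S\in\{0,1\}^D$ indicate the treatment and slice of a patient. Define
\[
m=E(XS^\top),\qquad b=\Sigma^{-1}m,\qquad F=b^\top X\in\R^D.
\]
The vector $F$ collects the population Feature Scores of all groups. Indeed, (A.1) gives $E(X|Z_a)=\Sigma B_a^\top Z_a$, so the $a$th block of $m$ is $\Sigma B_a^\top\zeta_a/M$, and the $a$th block of $F$ is $\zeta_a^\top Z_a/M$. By (A.2), $Z_a$ is a linear function of this block, with operator norm at most $M/\lambda$. Hence
\begin{equation}\label{eq:g}
Q_0(X,a)=g_a(F),\qquad g_a\text{ is }(M\rho/\lambda)\text{-Lipschitz}.
\end{equation}
The Cauchy--Schwarz inequality gives $\|\zeta_a\|\le1$, and also $\|m\|\le1$ when $\Sigma\preceq I$. By Minkowski's inequality, for every unit vector $\theta$ and $q\ge1$,
\begin{equation}\label{eq:F}
E|\theta^\top F|^q\le\max_a\sup_{|v|=1}E|v^\top Z_a|^q.
\end{equation}
In particular, $E|F|^2\le D$.

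\subsection{The Value as a function of a Fourier transform}

When $n$ is much smaller than $p$, we cannot compute the Feature Score of any patient. The optimal Value, however, depends only on the joint distribution of responses and scores. We reach it through
\[
\psi_a(t)=E\big(W_ae^{\ii t^\top F}\big),\qquad t\in\R^D.
\]
Let $\xi\in\R^D$ have independent coordinates with density proportional to $\sin^4\{x/(4\sqrt D)\}/x^4$. Then $E|\xi|<\infty$, and the characteristic function $\varphi$ of $\xi$ vanishes outside the unit ball. Given estimators $\hat\psi_a$ and a cutoff $\tau\ge1$, put
\begin{equation}\label{eq:Vhat}
\hat f_a(u)=\operatorname{Re}\frac1{(2\pi)^D}\int e^{-\ii t^\top u}\varphi(t/\tau)\hat\psi_a(t)\,dt,\qquad
\hat V=\int_{|u|\le\tau}\max_a\hat f_a(u)\,du.
\end{equation}
We always clip $\hat V$ to $[-1,1]$. The next lemma is mostly used with $F'=F$.

\begin{lemma}\label{lem:smooth}
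Assume (A.1) and (A.2). Let $F'\in\R^D$ be any function of $X$, and let $\psi_a'(t)=E(W_ae^{\ii t^\top F'})$. With $C$ depending only on $M,H,\rho,\lambda$,
\[
E|\hat V-V(d_0)|\le C\Big\{\frac1\tau+E|F'-F|+\tau^{2D}\max_a\sup_{|t|\le\tau}E|\hat\psi_a(t)-\psi_a'(t)|\Big\}.
\]
\end{lemma}

The proof is in the Supplementary Materials.

\subsection{Two estimators and the algorithm}

We first treat whitened covariates. Theorem \ref{thm:unknown} allows an unknown covariance.

\begin{enumerate}
\item[(A.3)] $\Sigma=I$ and $P(|X|^2>Kp)\le1/p$.
\item[(A.4)] For a given sequence $2\le r_1\le r_2\le\cdots\le\infty$, we have $E|v^\top Z_a|^q\le r_1r_2\cdots r_q$ for all $a$, all unit vectors $v$ and all integers $q\ge1$.
\end{enumerate}

The norm condition holds, for example, if each covariate is bounded by $\sqrt K$. Taking all $r_q=\infty$ removes (A.4). Write
\[
\Lambda(J)=\sum_{q=1}^J\frac1{r_q},\qquad \gamma(J)=\sqrt{Jn/p}\;n^{1/J},\qquad w_a=W_a\one\{|X|^2\le Kp\},
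\]
so that $T=\min_J\{1+\Lambda(J)+\gamma(J)\}$.

\paragraph{The product estimator.}
Let $n_0=\lfloor n/2\rfloor$ and
\begin{equation}\label{eq:prod}
\hat\psi_a(t)=\frac1{n_0}\sum_{k=1}^{n_0}w_{a,k}\prod_{l=n_0+1}^{2n_0}\Big(1+\frac{\ii}{n_0}\,X_k^\top X_l\;S_l^\top t\Big).
\end{equation}
Given patient $k$, the product has mean $(1+\ii t^\top F_k/n_0)^{n_0}$, which is close to $e^{\ii t^\top F_k}$. Each product is very noisy, but the noise averages out over $k$. Products of this kind are known in Monte Carlo estimation of exponentials \cite{Beskos06}.

\paragraph{The continuation estimator.}
With light tails, it is better to estimate the derivatives of $\psi_a$ at the origin and continue outward. Write $t=s\theta$ with $s\ge0$ and $|\theta|=1$. Form $j$ disjoint batches of size $n_1=\lfloor n/j\rfloor$, numbered $0,\dots,j-1$. Let $\hat m_l$ be the average of $XS^\top$ in batch $l$, and put
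\begin{equation}\label{eq:mom}
y_q=\frac1{n_1}\sum_{k\in\text{batch }0}w_{a,k}\prod_{l=1}^q\big(\ii X_k^\top\hat m_l\theta\big),\qquad0\le q<j.
\end{equation}
Given numbers $1\le\bar r_1\le\dots\le\bar r_j<\infty$, define
\[
R_0=1,\qquad R_q=\bar r_1\cdots\bar r_q,\qquad\Gamma=\sum_{q=1}^j1/\bar r_q,\qquad j_0=\lfloor\Gamma/2\rfloor.
\]
Split $s$ into steps $h_j,\dots,h_{j_0+1}$, with $h_l$ proportional to $1/\bar r_l$. For $l=j,j-1,\dots,j_0+1$, make the simultaneous update
\begin{equation}\label{eq:cont}
y_q\leftarrow\sum_{k=0}^{l-1-q}\frac{h_l^k}{k!}\,y_{q+k},\qquad0\le q\le l-2.
\end{equation}
The final $y_0$ is $\hat\psi_a(t)$. Each step makes a short Taylor expansion and gives up one derivative. This is a constructive form of Bang's proof of the Denjoy--Carleman theorem \cite{Bang53}.

\begin{lemma}\label{lem:cont}
Let $\Gamma\ge2$, and let $f:\R\to\mathbb C$ have $j$ continuous derivatives with $|f^{(q)}|\le R_q$ for $0\le q\le j$. Suppose that the initial values satisfy $E|y_q-f^{(q)}(0)|\le e^{-j}R_q$ for $0\le q<j$. If $0\le s\le\Gamma/(2e)$, the output of \eqref{eq:cont} satisfies $E|y_0-f(s)|\le e^{1-\Gamma/2}$.
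\end{lemma}

The proof is in the Supplementary Materials. Algorithm \ref{alg} chooses between the two estimators.

\begin{algorithm}[ht]
\caption{\it Estimation of the optimal Value}\label{alg}
\begin{algorithmic}[1]
\If{$\Lambda(q)\le\gamma(q)$ for all $1\le q\le\lceil\log n\rceil$}
\State Select the estimator \eqref{eq:prod}, with $\tau^2=n_0\log n/(4Kp)$.
\Else
\State Let $J\ge0$ be the largest integer with $\Lambda(q)\le\gamma(q)$ and $r_q<\infty$ for all $1\le q\le J$.
\State Select \eqref{eq:mom}--\eqref{eq:cont}, with $j=\lfloor J/20\rfloor$, $\bar r_q=20\sqrt K\,r_{2q}$ and $\tau=\Gamma/(2e)$.
\EndIf
\State Return $\hat V$ from \eqref{eq:Vhat} if $\tau\ge1$, and $\hat V=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\section{Convergence rate and optimality}

Let $\mathcal P$ be the set of distributions satisfying (A.1)--(A.4). So that it contains simple models with a binary response, we take $K\ge2$, $\rho\ge1$ and $0<\lambda\le1/20$, and let $-1$ and $1$ lie in different slices. The minimax error is
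\[
\mathcal R(n,p)=\inf_{\tilde V}\sup_{P\in\mathcal P}E_P|\tilde V-V(d_0)|,
\]
where the infimum is over all estimators based on $n$ patients.

\begin{theorem}\label{thm:main}
There are positive constants $c,C,p_0$, depending only on $M,H,K,\rho,\lambda$, such that the following holds for every sequence $(r_q)$, every $p\ge p_0$ and $3\le n\le p^{1+1/(4D)}$.
\begin{enumerate}
\item[(a)] The estimator of Algorithm \ref{alg} satisfies $\sup_{P\in\mathcal P}E_P|\hat V-V(d_0)|\le C/T$.
\item[(b)] If $n\le p/2$, or if $r_q\ge\sqrt q$ for all $q$, then $\mathcal R(n,p)\ge c/T$.
\end{enumerate}
In particular, with no tail assumption,
\[
\mathcal R(n,p)\asymp\min\left\{1,\sqrt{\frac p{n\log n}}\right\}.
\]
\end{theorem}

For an unknown covariance, we replace (A.3) and (A.4) by the following assumption.

\begin{enumerate}
\item[(A.5)] $\kappa I\preceq\Sigma\preceq I$ for a given $\kappa\in(0,1]$, and $P(|X|^2>Kp)\le1/p$. Moreover, $E|v^\top X|^q\le r_1\cdots r_q$ for all unit vectors $v\in\R^p$ and all $q\ge1$. Here $(r_q)$ is nondecreasing, $r_q\ge4\sqrt q$, and $r_4<\infty$.
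\end{enumerate}

\begin{theorem}\label{thm:unknown}
Let $p$ be sufficiently large, and suppose that $3\le n\le p/\log^3p$ or $p\log^3p\le n\le p^{1+1/(4D)}$. Then the minimax error under (A.1), (A.2) and (A.5) has order $1/T$. The constants depend only on $M,H,K,\rho,\lambda,\kappa$ and $r_4$.
\end{theorem}

For comparison, we record the rate for learning the rule itself, which is the familiar one.

\begin{proposition}\label{prop:rule}
In the setting of Theorem \ref{thm:main}, if $r_q\ge\sqrt q$ for all $q$, then
\[
\inf_{\hat d}\sup_{P\in\mathcal P}E_P\{V(d_0)-V(\hat d)\}\asymp\min\big\{1,\sqrt{p/n}\big\}.
\]
\end{proposition}

The proofs are in the Supplementary Materials.

\begin{remark}
With no tail assumption, $n$ patients estimate the optimal Value as accurately as a rule learned from $n\log n$ patients attains it. If $p/\log p\ll n\ll p$, the optimal Value is estimated consistently, although no method learns the rule consistently over $\mathcal P$.
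\end{remark}

\begin{remark}
The lower bounds compare a model in which all treatments are identical with one in which they have the same mean response and individualized treatment gains at least $c/T$. They therefore also apply to testing for any benefit of individualized treatment. In both models the covariates are strongly associated with the response.
\end{remark}

\begin{remark}
The analysis of \eqref{eq:prod} uses neither (A.1) nor (A.2). If they fail, the product estimator still targets the Value of the best randomized rule based on $F+\xi/\tau$, which is at most $V(d_0)$. Approximate whitening, for example from expression data without outcomes, is also enough. If $(1-\epsilon)I\preceq\Sigma\preceq I$ with $\epsilon\le1/2$, then Lemma \ref{lem:smooth} with $F'=m^\top X$ shows that the error bound for the product estimator grows by $O(\epsilon)$.
\end{remark}

\section{The number of patients}

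Let $n^*(\epsilon,p)$ be the smallest $n$ with $\mathcal R(n,p)\le\epsilon$. In this section the sequence $(r_q)$ is fixed, and constants may depend on it.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Fix $0<\delta\le1/3$, and let $n=\lfloor p^{1-\delta}\rfloor$. For all large $p$,
\[
\mathcal R(n,p)\asymp\Big(1+\sum_{q\le1/\delta}\frac1{r_q}\Big)^{-1}.
\]
\item[(b)] If $\sum_q1/r_q=\infty$, then for every $\epsilon>0$ there is $\delta>0$ with $n^*(\epsilon,p)\le p^{1-\delta}$ for all large $p$.
\item[(c)] If $\sum_q1/r_q<\infty$, then for every sufficiently small $\epsilon>0$ and all large $p$,
\[
n^*(\epsilon,p)\asymp\frac p{\epsilon^2\log p}.
\]
\end{enumerate}
The implied constants do not depend on $\delta$ or $\epsilon$.
\end{corollary}

\begin{proof}
In (a), $\gamma(J)\to\infty$ for each $J\le1/\delta$, and $\gamma(\lceil4/\delta\rceil)\to0$. Since $\Lambda(J)/J$ is nonincreasing, $T\asymp1+\Lambda(\lfloor1/\delta\rfloor)$. This proves (a), and (b) follows. Next, $n^{2/J}\ge2\log n/J$ gives
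\begin{equation}\label{eq:gamma}
\sqrt{n\log n/p}\le\min_J\gamma(J)\le\gamma(\lceil\log n\rceil)\le e\sqrt{2n\log n/p}.
\end{equation}
So in (c), $T\asymp1+\sqrt{n\log n/p}$. For fixed $x>0$ and $n=\lfloor xp/\log p\rfloor$, the error has order $1/(1+\sqrt x)$. Since $\mathcal R$ is nonincreasing in $n$, (c) follows.
\end{proof}

Table \ref{tab} lists the main cases. Polynomial savings survive up to exponential tails and disappear beyond them. Finite moments of all orders are not enough. For example, log-normal moment bounds give the same order as no tail assumption at all. By Theorem \ref{thm:unknown}, parts (a) and (b) also hold under (A.5).

\begin{table}[ht]
\caption{\small Minimax error and required number of patients, as $p\to\infty$ with $\delta$ or $\epsilon$ fixed and small.}\label{tab}
\vskip3mm\centering\small
\begin{tabular}{llll}\toprule
Tail of the Feature Scores&Order of $r_q$&Error at $n=p^{1-\delta}$&$n^*(\epsilon,p)$\\\midrule
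Bounded&$1$&$\delta$&$p^{1-\Theta(\epsilon)}$\\
Sub-Gaussian&$q^{1/2}$&$\delta^{1/2}$&$p^{1-\Theta(\epsilon^2)}$\\
$\exp(-|z|^\alpha)$, $\alpha>1$&$q^{1/\alpha}$&$\delta^{1-1/\alpha}$&$p^{1-\Theta(\epsilon^{\alpha/(\alpha-1)})}$\\
Exponential&$q$&$1/\log(1/\delta)$&$p^{1-\exp\{-\Theta(1/\epsilon)\}}$\\
$\exp(-|z|^\alpha)$, $\alpha<1$&$q^{1/\alpha}$&$1$&$\Theta\{p/(\epsilon^2\log p)\}$\\
No assumption&$\infty$&$1$&$\Theta\{p/(\epsilon^2\log p)\}$\\\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

A trial that is too small to find the Feature Scores can still measure what they are worth. The form of the rate has a simple interpretation. The trial behaves as if each patient's score were observed with Gaussian noise of variance $p/n$. Deconvolution \cite{Fan91} then resolves distances of order $\sqrt{p/(n\log n)}$. When the noise is much larger, only finitely many moments are visible, as in \cite{Wu20}, and the Carleman sum measures the resolution that they provide. The theorems show that this picture gives the correct order, although the noise is shared between patients and its distribution is unknown.

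Several questions remain. With an unknown covariance, we have not determined the rate for $p/\log^3p<n<p\log^3p$. The lower bound holds there, but we prove that order $p/\log p$ patients suffice for heavy tails only when the covariance is known, at least approximately. The continuation estimator uses the sequence $(r_q)$, whereas the product estimator does not. We impose no margin condition. Such a condition, smoother links, or full knowledge of the covariate distribution could improve the rate. Finally, the constants are not optimized, and we make no claim about performance in trials of a few hundred patients.

\section{Supplementary Materials}

The letters $c$ and $C$ denote positive constants, with the dependence allowed in the result being proved. They may change from line to line, and $p$ is sufficiently large. Since $r_q$ is nondecreasing and $r_1\ge2$,
\begin{equation}\label{eq:Lambda}
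\Lambda(q)/q\text{ is nonincreasing},\qquad \frac q{r_q}\le\Lambda(q)\le\frac q2,\qquad
2\sum_{q=1}^j\frac1{r_{2q}}\ge\Lambda(2j)-\frac12.
\end{equation}
We use the Efron--Stein inequality: the variance of a function of independent variables is at most the sum, over the variables, of its expected conditional variance given all the others.

\subsection{Proofs of Lemmas \ref{lem:smooth} and \ref{lem:cont}}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Let $U=F'+\xi/\tau$, with $\xi$ independent of $X$. Let $f_0$ be its density, and put $f_a(u)=f_0(u)E\{g_a(F)|U=u\}$. By \eqref{eq:W} and \eqref{eq:g}, the Fourier transform of $f_a$ is $\psi_a'(t)\varphi(t/\tau)$. Fourier inversion gives
\[
E\int_{|u|\le\tau}\big|\max_a\hat f_a-\max_af_a\big|\,du\le C\tau^{2D}\max_a\sup_{|t|\le\tau}E|\hat\psi_a(t)-\psi_a'(t)|.
\]
Since $|f_a|\le f_0$, the region $|u|>\tau$ contributes at most $E|U|/\tau\le C/\tau+E|F'-F|$ to $\int\max_af_a$ in absolute value. Finally,
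\[
\int\max_af_a=E\max_aE\{g_a(F)|U\},\qquad V(d_0)=E\max_ag_a(F).
\]
By \eqref{eq:g}, both are within $(M\rho/\lambda)E|U-F|$ of $E\max_ag_a(U)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
We have $\sum_{l>j_0}1/\bar r_l\ge\Gamma-j_0\ge\Gamma/2$, so $h_l\le1/(e\bar r_l)$. Put $s_l=\sum_{k>l}h_k$. We claim that after steps $j,\dots,l+1$,
\[
E|y_q-f^{(q)}(s_l)|\le e^{q-l}R_q,\qquad0\le q<l.
\]
This holds for $l=j$. Assume it for $l$, and expand $f^{(q)}(s_l+h_l)$ to order $l-1-q$. The remainder is at most $R_lh_l^{l-q}/(l-q)!$. The expected error after step $l$ is therefore at most
\[
\sum_{k=0}^{l-q}\frac{h_l^k}{k!}e^{q+k-l}R_{q+k}\le e^{q-l}R_q\exp(eh_l\bar r_l)\le e^{q-(l-1)}R_q.
\]
This proves the claim. Now take $l=j_0\ge1$ and $q=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{sec:upper}

One variance bound covers both estimators. It is free of the dimension except through the function $u$.

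\begin{lemma}\label{lem:var}
Let $(X_k,w_k)$, $k\le n'$, be independent copies of $(X,w)$, where $w$ is complex and $EXX^\top\preceq I$. Independently, let $v_1,\dots,v_N$ be independent copies of a real random vector $v$ with $\Cov(v)\preceq\alpha I$. For $c_0\in\{0,1\}$, put $u(x)=c_0+E(x^\top v)^2$ and
\[
\Psi=\frac1{n'}\sum_kw_k\prod_{l=1}^N(c_0+\ii X_k^\top v_l).
\]
Then, provided the right side of the second relation is finite,
\[
E\Psi=E\{w(c_0+\ii X^\top Ev)^N\},\qquad
\Var\Psi\le\frac{E\{|w|^2u(X)^N\}}{n'}+N\alpha E\{|w|^2u(X)^{N-1}\}.
\]
\end{lemma}

\begin{proof}
The mean follows from independence. The first term bounds $E\Var(\Psi|v_1,\dots,v_N)$. The conditional mean $E(\Psi|v_1,\dots,v_N)$ is affine in $v_l$, with gradient $\ii E_{X,w}(X\phi_l)$, where $\phi_l=w\prod_{l'\ne l}(c_0+\ii X^\top v_{l'})$. Since $EXX^\top\preceq I$, Bessel's inequality gives $|E_{X,w}(X\phi_l)|^2\le E_{X,w}|\phi_l|^2$. So each $v_l$ contributes at most $\alpha E\{|w|^2u(X)^{N-1}\}$ in the Efron--Stein inequality.
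\end{proof}

The error of $\hat V$ is at most 2, so we may assume that $T$ exceeds any fixed constant. By \eqref{eq:W} and (A.3), replacing $W_a$ by $w_a$ changes $\psi_a$ by at most $1/p$.

\paragraph{First branch of the algorithm.}
By \eqref{eq:gamma}, $T\le1+2\gamma(\lceil\log n\rceil)\le1+C\tau$. In particular $\tau\ge1$. For $|t|\le\tau$, apply Lemma \ref{lem:var} with $c_0=1$, $n'=N=n_0$ and $v=XS^\top t/n_0$. We have $Evv^\top\preceq\tau^2n_0^{-2}I$. On $|x|^2\le Kp$, therefore,
\[
u(x)^{n_0}\le\exp(Kp\tau^2/n_0)=n^{1/4},
\]
and $\Var\hat\psi_a(t)\le M(1+\tau^2)n^{1/4}/n_0$.

For real $y$, a telescoping sum gives
\[
\big|(1+\ii y/n_0)^{n_0}-e^{\ii y}\big|\le\frac{y^2}{2n_0}\exp\Big(\frac{y^2}{2n_0}\Big).
\]
Take $y=X^\top mt$. Then $Ey^2\le\tau^2$, and $y^2\le Kp\tau^2$ when $w_a\ne0$. So the bias is at most $\tau^2n^{1/8}/n_0+1/p$. Altogether,
\[
E|\hat\psi_a(t)-\psi_a(t)|\le C\tau^2n^{-3/8}.
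\]
The range of $n$ gives $\tau^2\le n^{1/(4D)}\log n$. Since $D\ge4$, we have $(2D+3)/(8D)<3/8$, and so $\tau^{2D+3}\le Cn^{3/8}$. Lemma \ref{lem:smooth} bounds the error by $C/\tau\le C/T$.

\paragraph{Second branch of the algorithm.}
Let $J'\le\lceil\log n\rceil$ be the first index with $\Lambda(J')>\gamma(J')$. Then $J<J'$ and $\Lambda(J)=\Lambda(J'-1)$, so
\[
T\le1+2\Lambda(J')\le2+2\Lambda(J),\qquad2\Lambda(J)\le J\le\log n.
\]
Hence $\Lambda(J)$, $J$ and $n$ are large. By \eqref{eq:Lambda}, $\Gamma\ge c\Lambda(J)\ge cT$.

Fix $\theta$, and put $f(s)=E(w_ae^{\ii s\theta^\top F})$. By \eqref{eq:W}, \eqref{eq:F} and (A.4), $|f^{(q)}|\le R_q$ for $q\le j$. Apply Lemma \ref{lem:var} to \eqref{eq:mom}, with $c_0=0$, $v_l=\hat m_l\theta$ and $\alpha=1/n_1$. It gives $Ey_q=f^{(q)}(0)$. On $|X|^2\le Kp$,
\[
u(X)^q\le2^q(\theta^\top F)^{2q}+(2Kp/n_1)^q.
\]
The first term has mean at most $2^qr_1\cdots r_{2q}\le R_q^2$. For the second, $\Lambda(J)\le\gamma(J)$ gives $\sqrt{Jp/n}\le Jn^{1/J}/\Lambda(J)$. Also, \eqref{eq:Lambda} gives $R_q\ge\{40\sqrt K/\Lambda(J)\}^qq!$. Since $n_1\ge n/(2J)$ and $q\le J/20$,
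\[
\frac{(2Kp/n_1)^{q/2}}{R_q}\le n^{q/J}\frac{(J/20)^q}{q!}\le n^{1/20}e^{J/20}\le n^{1/10}.
\]
Thus $E\{w_a^2u(X)^q\}\le2Mn^{1/5}R_q^2$. As $R_q$ is nondecreasing and $e^{2j}\le n^{1/10}$,
\[
\Var y_q\le4Mj^2n^{-4/5}R_q^2\le e^{-2j}R_q^2.
\]
Lemmas \ref{lem:cont} and \ref{lem:smooth} bound the error by $C\{\Gamma^{-1}+\Gamma^{2D}(e^{-\Gamma/2}+1/p)\}$. Since $\Gamma\le\log n\le2\log p$, this is at most $C/\Gamma\le C/T$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b) when $n\le p/2$}\label{sec:lower}

We compare two mixtures with matching moments, in the tradition of \cite{Lepski99,Cai11}. Here the mixture is over a direction shared by all patients, so the observations are dependent.

\paragraph{Step 1: a signed measure with vanishing moments.}
The following is a polynomial version of the classical product of sinc functions \cite{Ingham34}.

\begin{lemma}\label{lem:sigma}
Let $1\le s_1\le\dots\le s_J<\infty$ and $\Omega=1+\sum_{q\le J}1/s_q$. There are $h\in[1/(60\Omega),1/57]$ and a symmetric signed measure $\sigma$ on $h\mathbb Z\cap[-s_J,s_J]$, of total variation one, such that
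\[
\int z^q\,d\sigma=0,\qquad\int|z|^q\,d|\sigma|\le s_1\cdots s_q\quad(0\le q\le J),\qquad\int z^2\,d|\sigma|\le1.
\]
\end{lemma}

\begin{proof}
Write $L=s_J$. For $1\le s\le L$, let $o$ be the least odd integer with $o\ge L/s$, and put
\[
P_s(z)=\frac{\sin\{o\arcsin(z/L)\}}{oz/L}.
\]
This is an even polynomial of degree $o-1\le3L/s$. It satisfies $P_s(0)=1$ and $|P_s(z)|\le\min(1,s/|z|)$ on $[-L,L]$. Let
\[
k=\lceil10\Omega\rceil,\qquad Q=P_1^k\prod_{q\le J}P_{s_q},\qquad N=\lceil19L\Omega\rceil,\qquad h_0=L/N.
\]
Then $1/(20\Omega)\le h_0\le1/19$. Since $J\le L\Omega$, we have $J+\deg Q\le37L\Omega<2N$. Put the mass
\[
(-1)^l\binom{2N}{N+l}\binom{2N}{N}^{-1}Q(lh_0)
\]
at $lh_0$, for $|l|\le N$. A finite difference of order $2N$ annihilates polynomials of smaller degree, so the moments of orders $0,\dots,J$ vanish. The mass at zero is one. After division by the total variation, we obtain a measure $\sigma_0$ with $|\sigma_0|(\{z\})\le|Q(z)|$.

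For $0\le q\le J$ we have $|Q(z)|\le|z|^{-k-q}s_1\cdots s_q$. Since $k\ge10$ and $1/h_0\le2k$, comparison with an integral gives
\[
\sum_{l:\,|lh_0|>2}|lh_0|^{2-k}\le2^{3-k}\Big(1+\frac{4k}{k-3}\Big)\le1.
\]
Hence $\int z^2d|\sigma_0|\le5$, and $\int|z|^qd|\sigma_0|\le2^q+s_1\cdots s_q\le3^qs_1\cdots s_q$ for $1\le q\le J$. Let $\sigma$ be the image of $\sigma_0$ under $z\mapsto z/3$.
\end{proof}

\paragraph{Step 2: the two models.}
An integer $J\ge1$ and a number $B\ge2$ will be chosen in Step 4. Apply Lemma \ref{lem:sigma} with $s_q=\min(r_q,B)$, so that
\begin{equation}\label{eq:Omega}
\Omega\le1+\Lambda(J)+J/B.
\end{equation}
Choose $z_0\in h\mathbb Z\cap[\sqrt2,2]$. Let $\nu'$ be the symmetric distribution on $\{0,\pm z_0\}$ with second moment $2-\int z^2d|\sigma|\in[1,2]$, and put $\nu=(|\sigma|+\nu')/2$. Then $\nu$ has mean zero, variance one and support in $[-B,B]$. Its $q$th absolute moment is at most $r_1\cdots r_q$ for every $q$. For $q>J$, this uses the fact that $\sigma$ is supported in $[-s_J,s_J]$.

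Define $\Delta=(h/8)\,d\sigma/d\nu$ on the support of $\nu$. Set $\Delta=0$ on the rest of $h\mathbb Z$, and interpolate linearly. Then $|\Delta|\le h/4$, so $\Delta$ is $1/2$-Lipschitz. Also put
\[
\eta(z)=\tfrac14\max\{-2,\min(z,2)\}.
\]
For a unit vector $\beta$, let
\[
X=Z\beta+(I-\beta\beta^\top)G,\qquad Z\sim\nu,\quad G\sim N(0,I_p),
\]
with $Z$ and $G$ independent. The response takes the values $\pm1$. In Model 0, its conditional mean is $\eta(Z)$ under every treatment. In Model 1, the mean under treatment 1 is changed to $\eta(Z)+\Delta(Z)$.

Both models belong to $\mathcal P$. Indeed, $Z=\beta^\top X$, $E(X|Z)=Z\beta$ and $\Sigma=I$. We have $E\{Z\eta(Z)\}\ge1/8$ and $E\{Z\Delta(Z)\}=0$, so $\zeta_a\zeta_a^\top\ge1/128$. The norm condition holds because we will have $B^2=o(p)$. For every $\beta$, the two optimal Values are $E\eta(Z)$ and $E\eta(Z)+E\max\{\Delta(Z),0\}$. Their difference is
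\begin{equation}\label{eq:gap}
h/16\ge c/\Omega.
\end{equation}

\paragraph{Step 3: the models cannot be distinguished.}
Let $\bar P_0$ and $\bar P_1$ be the distributions of the whole trial when $\beta$ is uniform on the sphere. Put $\varrho=\sqrt{p\log p/n}$.

\begin{lemma}\label{lem:tv}
There is an absolute integer $C_0\ge1$ such that, for large $p$, $p^{3/4}\le n\le p/2$ and $B\le\varrho/2$, the total variation distance satisfies
\[
\mathrm{TV}(\bar P_0,\bar P_1)\le1/p+p^{C_0}(B/\varrho)^J.
\]
\end{lemma}

\begin{proof}
Switch the patients from Model 0 to Model 1 one at a time, keeping a common $\beta$. Let $(X,Z)$ belong to the patient being switched. Let $\mathcal G=(\mathbf X,\mathbf z)$ consist of the $(n-1)\times p$ covariate matrix of the others and their true scores $\mathbf z=\mathbf X\beta$. Their treatments and responses are generated from $\mathcal G$ in the same way before and after the switch. Revealing $\mathcal G$ can only increase the distance, so
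\begin{equation}\label{eq:hybrid}
\mathrm{TV}(\bar P_0,\bar P_1)\le nE\big|E\{\Delta(Z)|\mathcal G,X\}\big|.
\end{equation}

We first compute the conditional distribution of $Z$. Let $\Pi$ be the projection onto the null space of $\mathbf X$, whose dimension is $p'=p-n+1\ge p/2$ almost surely. The vector
\[
\beta_0=(I-\Pi)\beta=\mathbf X^\top(\mathbf X\mathbf X^\top)^{-1}\mathbf z
\]
is determined by $\mathcal G$. By orthogonal invariance, given $\mathcal G$, $\Pi\beta$ is uniform on the sphere of radius $(1-|\beta_0|^2)^{1/2}$ in the null space. So for fixed $x$, the conditional density of $\beta^\top x$ is
\[
\pi(z|x)=\frac{c_{p'}}{L}\Big\{1-\frac{(z-\mu)^2}{L^2}\Big\}_+^{(p'-3)/2},\qquad
\mu=\beta_0^\top x,\quad L^2=(1-|\beta_0|^2)|\Pi x|^2,
\]
where $c_{p'}$ is a normalizing constant.

The distribution of $X$ given $\mathcal G$ and $Z=z$ does not depend on the distribution of $Z$. If $Z$ were standard normal, $X$ would be $N(0,I_p)$ and independent of $(\beta,\mathcal G)$. Bayes' formula then shows that this conditional distribution has density $\sqrt{2\pi}\,e^{z^2/2}\pi(z|x)$ with respect to $N(0,I_p)$, for almost every $z$. Both sides are weakly continuous in $z$, the second by dominated convergence, since $1/|\Pi x|$ is integrable. So the formula holds for every $z$. Consequently, given $(\mathcal G,X)$, the distribution of $Z$ is proportional to $e^{\ell(z)}\nu(dz)$, where
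\[
\ell(z)=\frac{z^2}2+\frac{p'-3}2\log\Big\{1-\frac{(z-\mu)^2}{L^2}\Big\}
\]
for $|z-\mu|<L$, and $\ell(z)=-\infty$ otherwise. Here $\mu$ and $L$ are evaluated at $x=X$.

Next we bound $\ell$. Note that $\sqrt{\log p}\le\varrho\le p^{1/8}\sqrt{\log p}$. We can write $\mathbf X\mathbf X^\top=\mathbf z\mathbf z^\top+\mathbf W$, where $\mathbf W$ is an independent standard Wishart matrix with $p-1$ degrees of freedom. The Sherman--Morrison formula gives
\[
\frac{|\beta_0|^2}{1-|\beta_0|^2}=\mathbf z^\top\mathbf W^{-1}\mathbf z,
\]
which, given $\mathbf z$, is distributed as $|\mathbf z|^2/\chi^2_{p'}$. Hoeffding's inequality gives $P(|\mathbf z|^2>2n)\le\exp(-2n/B^4)=o(p^{-2})$. Also,
\[
\mu=|\beta_0|^2Z+\beta_0^\top(I-\beta\beta^\top)G,\qquad\Pi X=\Pi G+(Z-\beta^\top G)\Pi\beta.
\]
Gaussian and chi-square tail bounds now show that, with probability at least $1-p^{-2}$,
\[
\frac{|\beta_0|^2}{1-|\beta_0|^2}\le\frac{5n}p,\qquad|\mu|\le\frac{Cn\varrho}p,\qquad\big||\Pi X|-\sqrt{p'}\big|\le C\varrho.
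\]
Since $\varrho/\sqrt p=o(n/p)$, on this event $L^2\ge cp$ and $(p'-3)/L^2=1+O(n/p)$. Hence $\ell$ extends analytically to a neighborhood of the complex disc $|z|\le\varrho$. On that disc,
\[
\ell(z)=\frac{z^2}2-\frac{1+O(n/p)}2(z-\mu)^2+O(\varrho^4/p)=O(n\varrho^2/p)=O(\log p).
\]
Thus $p^{-C}\le|e^{\ell(z)}|\le p^C$ there. By Cauchy's estimates and $B\le\varrho/2$, the function $e^\ell$ differs on $[-B,B]$ from its Taylor polynomial of degree $J$ by at most $p^C(B/\varrho)^J$. The measure $\Delta\,d\nu$ annihilates this polynomial. Therefore
\[
\big|E\{\Delta(Z)|\mathcal G,X\}\big|=\frac{|\int\Delta e^\ell\,d\nu|}{\int e^\ell\,d\nu}\le p^{2C}(B/\varrho)^J.
\]
Off the event we use $|\Delta|\le1$. Substitution in \eqref{eq:hybrid} finishes the proof.
\end{proof}

\paragraph{Step 4: choice of $J$ and $B$.}
Suppose first that $n\ge p^{3/4}$, and let $J_*$ be the smallest minimizer in \eqref{eq:T}. Both $\Lambda$ and $\gamma$ are nondecreasing beyond $2\log n$, so $J_*\le3\log p$. Evaluating \eqref{eq:T} at $\lceil4\log p/\log\log p\rceil$ shows that $T=o(\log p)$, uniformly in $(r_q)$ and $n\le p/2$. Choose
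\[
J=2(C_0+1)J_*,\qquad B=\tfrac12\varrho\,p^{-1/(2J_*)}.
\]
Using $n\ge p^{3/4}$ and $e^{x/2}\ge x$, we obtain
\[
BT\ge B\gamma(J_*)\ge\tfrac12\sqrt{J_*\log p}\;p^{1/(4J_*)}\ge\tfrac12\log p.
\]
It follows that $B\ge2$ and $J/B\le CT$. By \eqref{eq:Lambda} and \eqref{eq:Omega}, $\Omega\le CT$. Lemma \ref{lem:tv} gives $\mathrm{TV}(\bar P_0,\bar P_1)\le2/p$. By \eqref{eq:gap} and Le Cam's two-point argument,
\[
\mathcal R(n,p)\ge\frac h{32}\Big(1-\frac2p\Big)\ge\frac cT.
\]

At $n=\lceil p^{3/4}\rceil$, the choice $J=6$ in \eqref{eq:T} shows that $T\le C$. So the error is at least a constant there, and hence also for every smaller $n$. Since $T\ge1$, this covers $n<p^{3/4}$. \qed

\subsection{Proofs of Theorem \ref{thm:main}(b) when $n>p/2$ and of Proposition \ref{prop:rule}}\label{sec:gauss}

Now $r_q\ge\sqrt q$. A standard normal variable has $q$th absolute moment at most $\sqrt{q!}$, so Gaussian covariates are allowed. Let $X=(G_0,G)\sim N(0,I_p)$, with $G\in\R^{p-1}$. For $v$ uniform on the unit sphere of $\R^{p-1}$ and $\omega\ge5$, put
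\[
\vartheta^2=\min\Big\{1,\frac p{32n}\Big\},\qquad Z=\sqrt{1-\vartheta^2}\,G_0+\vartheta v^\top G,\qquad\Delta(z)=\frac{\sin(\omega z)}{2\omega}.
\]
Define Models 0 and 1 from $\eta$ and $\Delta$ as before. The links are $3/4$-Lipschitz and bounded by $3/5$. Moreover, $E\{Z\eta(Z)\}\ge1/8$ and $E\{Z\Delta(Z)\}\ge0$. So both models belong to $\mathcal P$. Their optimal Values differ by
\[
E|\Delta(Z)|/2\ge E\sin^2(\omega Z)/(4\omega)\ge1/(9\omega).
\]

Let $\mathcal D$ be the data of at most $n$ patients, each following a specified one of the two models, and let $v'$ be a draw from the posterior of $v$ given $\mathcal D$. Consider a reference distribution in which the responses are generated without the term $\vartheta v^\top G$, and $v'$ is produced from $\mathcal D$ by the same kernel. Under it, $v$ and $v'$ are independent, so the spherical cap bound gives $P(v^\top v'>1/2)\le e^{-(p-1)/8}$. Given $v$, the chi-square divergence of one patient from the reference is at most $(3/4)^2\vartheta^2/\{1-(3/5)^2\}\le\vartheta^2$. So the likelihood ratio has second moment at most $e^{n\vartheta^2}\le e^{p/32}$. By the Cauchy--Schwarz inequality, $P(v^\top v'>1/2)\le e^{-p/32}$ under the true distribution.

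For a further patient, $X$ is independent of $(v,\mathcal D)$, and
\[
E\big|E(e^{\ii\omega Z}|\mathcal D,X)\big|^2=Ee^{\ii\omega\vartheta(v-v')^\top G}=Ee^{-\omega^2\vartheta^2(1-v^\top v')}.
\]
Hence
\begin{equation}\label{eq:pred}
E\big|E\{\Delta(Z)|\mathcal D,X\}\big|\le\frac1{2\omega}\big(e^{-\omega^2\vartheta^2/2}+e^{-p/32}\big)^{1/2}.
\end{equation}

For Theorem \ref{thm:main}(b), take $\omega^2\vartheta^2=8\log n$, so that $\omega=16\sqrt{n\log n/p}$. Switching one patient at a time bounds the total variation distance between the two mixtures by $n$ times \eqref{eq:pred}, which tends to zero. Thus $\mathcal R(n,p)\ge c/\omega\ge c/T$, by \eqref{eq:gamma}. The last statement of the theorem also follows from \eqref{eq:gamma}.

For the lower bound in Proposition \ref{prop:rule}, use Model 1 with $\omega=5/\vartheta$. Any learned rule satisfies
\[
EV(\hat d)-E\eta(Z)=E[\Delta(Z)\one\{\hat d(X)=1\}],
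\]
which is at most \eqref{eq:pred}. Its regret, averaged over $v$, is therefore at least $1/(10\omega)=\vartheta/50$.

For the upper bound, we may assume $h=\sqrt{p/n}\le1$. Estimate $m$ by its average $\hat m$ over $n_0$ patients. For a new patient, $\hat F=\hat m^\top X$ satisfies $E|\hat F-F|^2\le p/n_0$. Cover the ball of radius $1/h$ by $O(h^{-2D})$ disjoint cubes of side $h$, and assign treatment 1 when $\hat F$ is outside them. By \eqref{eq:g}, the rule that maximizes $g_a$ at the center of the cube containing $\hat F$ has expected regret at most
\[
C(h+E|\hat F-F|)+2P(|\hat F|>1/h)\le Ch.
\]
Now choose in each cube the treatment with the largest sum of $W_a$ over $n_0$ other patients. The additional expected regret is at most
\[
2M\,E\sum_{\text{cubes}}\{MP(\hat F\in\text{cube}\,|\,\hat m)/n_0\}^{1/2}\le Ch^{-D}n^{-1/2}\le Ch,
\]
because $1/h\le n^{1/(8D)}$. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}

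\paragraph{Lower bound.}
The Gaussian models of Section \ref{sec:gauss} satisfy (A.5). For $n\le p/2$, use Section \ref{sec:lower} with $r_q/2$ in place of $r_q$, which at most doubles $T$. For a unit vector $v$, Minkowski's inequality gives
\[
(E|v^\top X|^q)^{1/q}\le\tfrac12(r_1\cdots r_q)^{1/q}+(q!)^{1/(2q)}\le(r_1\cdots r_q)^{1/q}.
\]
So these models also satisfy (A.5).

\paragraph{Upper bound for $n\le p/\log^3p$.}
As in \cite{Kong18}, we expand $\Sigma^{-1}$ in powers of $I-\Sigma$ and estimate the terms without bias. We need a variance bound for the resulting statistics.

\begin{lemma}\label{lem:tree}
Consider a tree with at most $N+1$ vertices. Each vertex $u$ of degree $k$ carries the average of $n_1$ independent copies of a random $k$-linear form $\Phi_u$ on $\R^p$, independently across vertices. Suppose that $E\Phi_u(v_1,\dots,v_k)^2\le\alpha_u^2\prod_l|v_l|^2$ for all fixed vectors $v_l$. Then the number obtained by contracting the forms along all edges has variance at most
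\[
\frac{N+1}{n_1}\Big(1+\frac p{n_1}\Big)^N\prod_u\alpha_u^2.
\]
\end{lemma}

\begin{proof}
Fix all but one argument of the averaged form at $u$ at unit vectors. The resulting random vector has mean of norm at most $\alpha_u$, and each coordinate has variance at most $\alpha_u^2/n_1$. Its expected squared norm is therefore at most $\alpha_u^2(1+p/n_1)$. By induction and independence, contracting a branch of the tree gives a vector with expected squared norm at most the product of these factors over the branch. Given all vertices except $u$, the variance is at most $\alpha_u^2/n_1$ times the product of the squared norms of the branches at $u$. These branches are independent. Apply the Efron--Stein inequality.
\end{proof}

Let $J=\lfloor\log p/\log(p/n)\rfloor\ge1$, so that $(p/n)^J\le p\le(p/n)^{2J}$. Then $\gamma(8J)\le\sqrt{8J}(n/p)^{1/4}\le C$, and so $T\le C+8\Lambda(J)$. We may assume that $\Lambda(J)$ is large. Then $J\ge8$ and $n\ge p^{7/8}$.

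Choose an integer $C_1$ with $(2/\kappa)(1+\kappa/2)^{-C_1j}\le e^{-j}/2$ for all $j\ge1$. Let $j$ be the largest integer with $C_1j\le J/4$ and $r_{2j}<\infty$. Put $N=C_1j$ and $\bar r_q=3r_{2q}/\kappa$, and define $R_q$ and $\Gamma$ as in Section 2.4. By \eqref{eq:Lambda}, $\Gamma\ge c\Lambda(J)\ge cT$.

Fix a unit vector $\theta$, and put $f(s)=\psi_a(s\theta)$. Since $|b\theta|\le1/\kappa$, we have $|f^{(q)}|\le R_q$ for $q\le j$. Let $b_l=(I-\Sigma)^{l-1}m\theta$, so that $|b_l|\le(1-\kappa)^{l-1}$ and $\sum_{l\ge1}b_l=b\theta$. For $q<j$, define
\[
\Xi_q(z)=E\Big\{W_a\Big(\sum_{l\ge1}z^lX^\top b_l\Big)^q\Big\},
\]
so that $f^{(q)}(0)=\ii^q\Xi_q(1)$. On the complex disc $|z|\le1+\kappa/2$, we have $\sum_l|z|^l|b_l|\le3/\kappa$. So $\Xi_q$ is analytic there and bounded by $R_q$, by Minkowski's inequality. By Cauchy's estimates, truncating its power series at degree $N$ changes $\Xi_q(1)$ by at most $e^{-j}R_q/2$. The truncated series is the sum of at most $2^N$ terms
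\[
E\Big(W_a\prod_{k=1}^qX^\top b_{l_k}\Big),\qquad l_1+\dots+l_q\le N.
\]

Each term is a contraction along a tree. The root carries $E(W_aX^{\otimes q})$. The $k$th leg carries $l_k-1$ copies of $E(I-XX^\top)$, followed by $E(XS^\top\theta)$. Replace these expectations by averages over disjoint batches of size $n_1=\lfloor n/(N+1)\rfloor$. The result is unbiased. By H\"older's inequality, Lemma \ref{lem:tree} applies with $\alpha_u=\sqrt MR_q$ at the root, $\alpha_u=1+r_4^2$ inside the legs, and $\alpha_u=1$ at their ends. Let $y_q$ be $\ii^q$ times the sum of these estimators. Its standard deviation is at most
\[
n^{-1/2}(CNp/n)^{N/2}R_q\le n^{-1/2}(p/n)^NR_q\le p^{-3/16}R_q\le e^{-j}R_q/2.
\]
Here we used $CN\le\log^3p\le p/n$, $N\le J/4$ and $j=o(\log p)$. Lemma \ref{lem:cont} therefore applies. Lemma \ref{lem:smooth}, with $\tau=\Gamma/(2e)$, bounds the error by $C/\Gamma\le C/T$.

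\paragraph{Upper bound for $n\ge p\log^3p$.}
Since $\Lambda(J)\le\sqrt J$, \eqref{eq:gamma} gives $T\asymp\sqrt{n\log n/p}$. Split the trial into three parts of size $n_0=\lfloor n/3\rfloor$. In the first part, replace $X$ by zero whenever $|X|^2>Kp$, and let $\hat\Sigma$ and $\hat m$ be the averages of $XX^\top$ and $XS^\top$. By (A.5), the truncation changes their means by at most $Cp^{-1/2}$ in operator norm.

We use the matrix Bernstein inequality \cite{Tropp12} in the following form. If $v\in\R^k$ satisfies $|v|^2\le L$ and $\|Evv^\top\|\le2$, then for $0<x\le1$ the average of $n_0$ independent copies of $vv^\top$ is within $x$ of its mean in operator norm, with probability at least $1-2k\exp(-cn_0x^2/L)$. Apply it to the truncated $X$ stacked with $S$. With probability at least $1-1/p$,
\[
\|\hat\Sigma-\Sigma\|+\|\hat m-m\|\le C\sqrt{p\log p/n}.
\]
The complementary event contributes at most $2/p$ to the error, where we set $\hat V=0$ if $\hat\Sigma$ is singular. Condition on a first part for which the bound holds, and put
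\[
\tilde b=\hat\Sigma^{-1}\hat m,\qquad b'=\tilde b+\hat\Sigma^{-1}(m-\Sigma\tilde b),\qquad F'=b'^\top X.
\]
Since $b'-b=\hat\Sigma^{-1}(\hat\Sigma-\Sigma)(\tilde b-b)$, we have $E|F'-F|\le Cp\log p/n\le C/T$.

On the other two parts, form the statistic of Lemma \ref{lem:var} with $c_0=1$, $n'=N=n_0$ and
\[
w=w_ae^{\ii X^\top\tilde bt},\qquad v=\hat\Sigma^{-1}X(S-\tilde b^\top X)^\top t/n_0.
\]
Then $Ev=(b'-\tilde b)t/n_0$ with $\|b'-\tilde b\|\le1$, and the fourth moment bound gives $Evv^\top\preceq C|t|^2n_0^{-2}I$. Take $\tau^2=cn\log n/p$ with $c$ small enough. The calculation for the first branch in Section \ref{sec:upper}, with $y=X^\top(b'-\tilde b)t$, shows that the statistic estimates $E(W_ae^{\ii t^\top F'})$ with expected error at most $C\tau^2n^{-3/8}$ for $|t|\le\tau$. Lemma \ref{lem:smooth} gives the bound $C/T$. \qed

\begin{thebibliography}{99}\small

\bibitem{Bang53} Bang, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. \emph{Math. Scand.} 1, 137--152.

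\bibitem{Beskos06} Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 333--382.

\bibitem{Cai11} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

\bibitem{Carleman26} Carleman, T. (1926). \emph{Les fonctions quasi analytiques}. Gauthier-Villars, Paris.

\bibitem{Chen21} Chen, Z., Wang, Z., Song, Q. and Xie, J. (2021). Data-guided treatment recommendation with feature scores. arXiv:2108.04364.

\bibitem{Dicker14} Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.

\bibitem{Fan91} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

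\bibitem{Ingham34} Ingham, A. E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 29--32.

\bibitem{Kong18} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}. arXiv:1805.01626.

\bibitem{Kong20} Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. \emph{AISTATS}. arXiv:1912.06111.

\bibitem{Lee23} Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V. and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

\bibitem{Lepski99} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

\bibitem{Li91} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

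\bibitem{Lin18} Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. \emph{Ann. Statist.} 46, 580--610.

\bibitem{Luedtke16} Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.

\bibitem{Ma26} Ma, W. and Cai, T. T. (2026). Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.

\bibitem{Qian11} Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \emph{Ann. Statist.} 39, 1180--1210.

\bibitem{Sawaya24} Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

\bibitem{Shi16} Shi, C., Song, R. and Lu, W. (2016). Robust learning for optimal treatment decision with NP-dimensionality. \emph{Electron. J. Stat.} 10, 2894--2921.

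\bibitem{Tropp12} Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\bibitem{Valiant11} Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 685--694.

\bibitem{Verzelen18} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.

\bibitem{Wu16} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.

\bibitem{Wu20} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

\end{thebibliography}

\end{document}
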